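# THE OPTIMAL STABILITY OF NON-UNIFORM AVERAGE SAMPLING NEAR THE NYQUIST RATE IN MULTIPLY GENERATED SHIFT-INVARIANT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between sampling density and stability is determined for shift-invariant subspaces of $L^p(\mathbb R^d)$, $1\le p\le\infty$, generated by $p$-frames whose generators are continuous and have a first moment in the Wiener amalgam norm. Among all uniformly localized average sampling schemes whose density exceeds the Nyquist rate by at most $\varepsilon$, the least amplification of noise has the exact order $\varepsilon^{-1/(2k)}$. Here $k$ is the index of the first nonzero Chern class of the vector bundle defined by the Gramian of the generators. If all Chern classes vanish, stable sampling is possible at the Nyquist rate itself. The optimal schemes use smooth complex-valued averaging functions that vary from point to point. In $L^2$, the best contraction constant of an approximation-projection algorithm is $1-\Theta(\varepsilon^{1/k})$, when the projector is orthogonal and arbitrary uniformly localized synthesis functions are allowed.

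## 1. INTRODUCTION

An acquisition system has to meet two competing demands. It should take few measurements per unit volume, and the signal should be recoverable from them quickly and without much amplification of noise. Compromises between the two are usually studied for signals in a shift-invariant space

$$V^p(\Phi)=\Big\{\sum_{i=1}^r\sum_{n\in\mathbb Z^d}v_i(n)\,\phi_i(\cdot-n):\ v_i\in\ell^p(\mathbb Z^d)\Big\},\qquad \Phi=(\phi_1,\dots,\phi_r).\tag{1.1}$$

Spline and wavelet spaces have this form [3]. So do the spectral subspaces that belong to isolated bands of periodic elliptic operators, for which well-localized generators may have to be redundant [21].

### 1.1. Average sampling near the Nyquist rate

The data are weighted averages $\langle f,\psi_j\rangle$, where $\psi_j$ is concentrated near a point $x_j$ of a non-uniform set $X=\{x_j:j\in J\}$. The stability of the scheme $\Psi=(x_j,\psi_j)_{j\in J}$ is measured by the largest constant $A_p(\Psi)$ for which

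$$A_p(\Psi)\,\|f\|_{L^p}\le\big\|(\langle f,\psi_j\rangle)_{j\in J}\big\|_{\ell^p},\qquad f\in V^p(\Phi).\tag{1.2}$$

Extending [1], Aldroubi, Sun and Tang [5] treated spaces generated by possibly redundant $p$-frames. They proved that approximation-projection (A-P) algorithms converge geometrically once $X$ is dense enough and the $\psi_j$ are narrow enough, and they estimated the rate. On the other hand, arguments going back to Landau [22] show that the density of $X$ must be at least the rank $m$ of the Gramian of $\Phi$, the *Nyquist rate*. This leaves the question of how much stability and speed must be given up as the density decreases to $m$.

For B-splines and for totally positive generators of Gaussian type on the line, every separated set above the Nyquist rate is a set of sampling [2, 19]. Balan, Casazza and Landau [9] and Bownik and van Velthoven (see [12, Theorem 1.2]) proved in great generality that stable schemes exist at every density above the critical one. These existence theorems do not identify the optimal constants for a given space. The closest sharp result is due to Borichev, Gröchenig and Lyubarskii [11]. They showed that the lower frame bound of the Gaussian Gabor system on a square lattice of density $1+\varepsilon$ has order $\varepsilon$. This concerns one window, one family of lattices, and $p=2$.

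At the critical density itself, the theory of Wannier functions shows that Chern numbers obstruct localized bases. See [25] for periodic bases and [10, 23, 24] for non-periodic bases in the plane. The obstruction disappears if a whole number of generators is added per unit cell [7, 15, 21]. For slightly undercomplete families, a loss of localization near the critical density was observed numerically in [14].

In this paper we solve the problem, up to constant factors, for all $d$, all $p$, and all $p$-frames with continuous generators having a first moment. The answer depends on a single invariant $k\in\{1,\dots,\lfloor d/2\rfloor,\infty\}$ of the space, and all these values occur. For finite $k$, every uniformly localized scheme of density at most $m+\varepsilon$ satisfies

$$A_p(\Psi)\le C\varepsilon^{1/(2k)}$$

(Theorem 3.1). This order is attained, for all $p$ at once, by complex-valued local averages (Theorem 3.2). For $k=\infty$ no oversampling is needed. To our knowledge, the exponents $1/4,1/6,\dots$ have not appeared in sampling theory before. In Section 3.2 we deduce the optimal amplification of noise, and in Section 3.3 the optimal $L^2$ contraction constant of A-P algorithms with localized synthesis functions. Section 4 contains the proofs.

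## 2. NOTATIONS AND PRELIMINARIES

The Wiener amalgam norm is $\|f\|_{W(L^1)}=\sum_{n\in\mathbb Z^d}\sup_{n+[0,1]^d}|f|$. The lower Beurling density of $X$ is

$$D^-(X)=\liminf_{\rho\to\infty}\ \inf_{x\in\mathbb R^d}\ \rho^{-d}\,\#\big(X\cap(x+[0,\rho)^d)\big).$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $p$.

A *matrix* is an array $T=(T(x,y))_{x,y\in\mathbb Z^d}$ of complex blocks of a fixed finite size, acting on vector-valued sequences. The identity is $\mathbf 1$, or $\mathbf 1_n$ if its blocks are $n\times n$. A *projection* is a self-adjoint idempotent matrix. For a submultiplicative weight $w$, the norm

$$\|T\|_w=\sum_{n\in\mathbb Z^d}w(n)\sup_{x-y=n}\|T(x,y)\|$$

is submultiplicative. We write $\|T\|_{(0)}$ if $w=1$ and $\|T\|_{(1)}$ if $w(n)=1+|n|$. The norm $\|T\|_{(0)}$ dominates the operator norm on every $\ell^p$. A *convolution* is a matrix $T(x,y)=t(x-y)$, and its *symbol* is $\hat T(\xi)=\sum_n t(n)e^{2\pi in\cdot\xi}$, $\xi\in\mathbb T^d$. We use two known facts.

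**(W1)** (Wiener's lemma.) Let $T$ be a self-adjoint convolution, and let $F$ be holomorphic near its spectrum. If $\|T\|_{(1)}<\infty$, then $\|F(T)\|_{(1)}<\infty$. If $T$ decays exponentially, that is, if $\hat T$ is real analytic, then so does $F(T)$.

**(W2)** (Shin and Sun [26].) If $\|T\|_{(0)}<\infty$ and $T$ is bounded below on $\ell^p$ for some $1\le p\le\infty$, then $T$ is bounded below on $\ell^2$. The blocks may be rectangular.

### 2.1. Shift-invariant spaces

Our standing hypothesis is the following.

**(H)** The functions $\phi_i$ are continuous and not all zero, $(1+|\cdot|)\phi_i\in W(L^1)$, and their integer shifts form a $p$-frame for $V^p(\Phi)$.

Apart from the weight $1+|x|$, this is the setting of [5]. Let $\mathcal Tv=\sum_{i,n}v_i(n)\phi_i(\cdot-n)$ and $\mathcal T^*f=(\langle f,\phi_i(\cdot-n)\rangle)_{i,n}$. The $p$-frame condition says that $\|\mathcal T^*f\|_{\ell^p}$ and $\|f\|_{L^p}$ are equivalent on $V^p(\Phi)$. The Gramian $G=\mathcal T^*\mathcal T$ is a convolution with $\|G\|_{(1)}<\infty$. By [4, Theorem 1], the $p$-frame condition holds if and only if the nonzero eigenvalues of $\hat G(\xi)$ stay away from zero. In particular it does not depend on $p$, and $\hat G(\xi)$ has a constant rank $m$.

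Let $P$ be the projection onto the range of $G$. Then $\mathcal T=\mathcal TP$. By (W1), both $P$ and $(G+\mathbf 1-P)^{-1}$ have finite norm $\|\cdot\|_{(1)}$. Hence

$$\mathcal T:P\ell^p\to V^p(\Phi)\quad\text{and}\quad\mathcal T^*:V^p(\Phi)\to P\ell^p\quad\text{are isomorphisms, uniformly in }p.\tag{2.1}$$

### 2.2. The obstruction order

The ranges of the symbol of a convolution projection with summable entries form a complex vector bundle over $\mathbb T^d$. We denote the bundle of $P$ by $E$. Up to isomorphism, every bundle comes from an exponentially decaying projection: approximate a continuous projection-valued symbol by a Hermitian trigonometric polynomial and take a spectral projection.

**Lemma 2.1.** *Let $P_1,P_2$ be convolution projections with finite norms $\|\cdot\|_{(1)}$ and isomorphic bundles. There are a finitely supported convolution $t$ and a convolution $u'=P_1u'P_2$ with $\|u'\|_{(1)}<\infty$ such that $u=P_2tP_1$ satisfies $u'u=P_1$ and $uu'=P_2$. If $P_1,P_2$ decay exponentially, so do $u,u'$.*

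*Proof.* Approximate a bundle isomorphism uniformly by a trigonometric polynomial $\hat t$. Then $\hat u$ is still bijective between the fibers. Put $u'=(u^*u+\mathbf 1-P_1)^{-1}u^*$ and use (W1). □

Let $L$ be a line bundle over $\mathbb T^2$ with Chern number $\pm1$, and put $b=[L]-1\in K^0(\mathbb T^2)$. The opposite Chern number gives $-b$. For a nonempty set $I=\{i_1<\dots<i_{2l}\}\subset\{1,\dots,d\}$, let $b_I\in K^0(\mathbb T^d)$ be the product of $l$ copies of $b$, placed in the coordinate pairs $(i_1,i_2),\dots,(i_{2l-1},i_{2l})$. We need two standard facts [6], [20, Chapter 9].

**(T1)** The classes $1$ and $b_I$ form a $\mathbb Z$-basis of $K^0(\mathbb T^d)$. The Chern character is injective and sends $b_I$ to $\pm d\xi_{i_1}\wedge\dots\wedge d\xi_{i_{2l}}$.

**(T2)** Two bundles over $\mathbb T^d$ of rank at least $d/2$ with the same class in $K^0(\mathbb T^d)$ are isomorphic.

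Thus there are unique integers $n_I$ such that

$$[E]=m+\sum_I n_Ib_I.\tag{2.2}$$

**Definition 2.1.** The *obstruction order* of $V^p(\Phi)$ is $k=\min\{|I|/2:n_I\ne0\}$, with $k=\infty$ if all $n_I$ vanish.

By Newton's identities, $k$ is the index of the first nonzero Chern class $c_k(E)$. If $d=1$, or if the shifts of $\Phi$ form a Riesz basis, then $k=\infty$.

Every value $1\le k\le d/2$ occurs with Schwartz generators. Indeed, take an exponentially decaying convolution projection $P$ of class $m+b_I$, with $|I|=2k$ and $m$ large. Take orthonormal functions $\eta_1,\dots,\eta_r\in C_c^\infty((0,1)^d)$, and put $\phi_i=\sum_{n,l}P(n,0)_{li}\,\eta_l(\cdot-n)$. Then $G=P$.

## 3. MAIN RESULTS

We assume (H) throughout. The functionals $\psi_j$ may be integrable functions or complex measures, and $\langle f,\psi_j\rangle=\int f\,d\overline{\psi_j}$.

### 3.1. Density and stability

To compare different schemes, we must bound the gain and the width of the measuring devices.

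**Definition 3.1.** A scheme $\Psi=(x_j,\psi_j)_{j\in J}$ is *$M$-local* if $|x_i-x_j|\ge1/M$ for $i\neq j$, and

$$\sum_{n\in\mathbb Z^d}(1+|n|)\,\sup_{j\in J}\,|\psi_j|\big(x_j+n+[0,1)^d\big)\le M.\tag{3.1}$$

On a separated set and for a suitable $M$, this covers point evaluations and the translates of one function $\psi$ with $(1+|\cdot|)\psi\in L^1$. It also covers the compactly supported averages of [5, Theorem 3.2]. No periodicity is assumed.

**Theorem 3.1.** *Let $k<\infty$ and $M>0$. There is $c=c(\Phi,M)>0$ such that, for every $1\le p\le\infty$, every $M$-local scheme with $A_p(\Psi)>0$ satisfies*

$$D^-(X)\ \ge\ m+c\,A_p(\Psi)^{2k}.\tag{3.2}$$

The exponent $2k$ cannot be improved for any of these spaces.

**Theorem 3.2.** *There are positive constants $M_0,C,c,\mu$, depending only on $\Phi$, with the following properties.*

(i) *Let $k<\infty$ and $0<\varepsilon\le1/2$. There is an $M_0$-local scheme on a periodic set $X$ of density at most $m+\varepsilon$ such that*

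$$A_p(\Psi)\ge c\,\varepsilon^{1/(2k)}\qquad\text{for all }1\le p\le\infty.\tag{3.3}$$

*Its averaging functions are smooth and complex-valued, and*

$$\int\psi_j=1,\qquad|\psi_j(x)|\le Ce^{-\mu|x-x_j|},\qquad\operatorname{supp}\psi_j\subset\{|x-x_j|\le C\log(1/\varepsilon)\}.$$

(ii) *Let $k=\infty$. There is an $M_0$-local scheme on a periodic set of density $m$ whose sampling map is an isomorphism of $V^p(\Phi)$ onto $\ell^p(J)$, uniformly in $p$. Its averaging functions are smooth and complex-valued, have integral one, and are supported in $\{|x-x_j|\le C\}$.*

**Remark 3.1.** Theorem 3.1 applies in particular to point samples, to nonnegative averages, and to averages with a fixed support radius. We do not claim that (3.3) can be attained within these smaller classes.

### 3.2. Amplification of noise

Suppose that the samples are corrupted by a sequence $(e_j)$ of $\ell^p$-norm at most one. The *noise gain* of a scheme is the worst-case error of the best reconstruction method,

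$$\mathcal N_p(\Psi)=\inf_{\mathcal R}\ \sup_{f\in V^p(\Phi),\ \|e\|_{\ell^p}\le1}\big\|f-\mathcal R\big((\langle f,\psi_j\rangle+e_j)_j\big)\big\|_{L^p}.$$

The infimum is over all maps $\mathcal R:\ell^p(J)\to V^p(\Phi)$, linear or not. Let $\mathcal N_p(\varepsilon,M)$ be the infimum of $\mathcal N_p(\Psi)$ over all $M$-local schemes with $D^-(X)\le m+\varepsilon$.

**Theorem 3.3.** *Let $M\ge M_0$. There are $c,C>0$, depending only on $\Phi$ and $M$, such that*

$$c\,\varepsilon^{-1/(2k)}\le\mathcal N_p(\varepsilon,M)\le C\,\varepsilon^{-1/(2k)},\qquad0<\varepsilon\le\tfrac12,\quad1\le p\le\infty,$$

*where $1/\infty=0$. Moreover, $\mathcal N_p(0,M)$ is finite if and only if $k=\infty$.*

### 3.3. Convergence rate

Let $\mathrm P_V$ be the orthogonal projector onto $V^2(\Phi)$, and let $\mathrm A_Xf=\sum_j\langle f,\psi_j\rangle\beta_j$. The A-P algorithm is

$$f_0=0,\qquad f_{n+1}=f_n+\mathrm P_V\mathrm A_X(f-f_n).$$

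Its contraction constant $\alpha$ is the norm of $\mathbf 1-\mathrm P_V\mathrm A_X$ on $V^2(\Phi)$. In [5] the synthesis functions $\beta_j$ form a bounded uniform partition of unity. We allow any family for which $(x_j,\beta_j)$ is $M$-local, with $\mathrm P_V\mathrm A_X$ defined by

$$\langle\mathrm P_V\mathrm A_Xf,h\rangle=\sum_j\langle f,\psi_j\rangle\overline{\langle h,\beta_j\rangle},\qquad f,h\in V^2(\Phi).$$

Let $\alpha(\varepsilon,M)$ be the infimum of $\alpha$ over all $M$-local $(x_j,\psi_j)$ and $(x_j,\beta_j)$ with $D^-(X)\le m+\varepsilon$.

**Theorem 3.4.** *Let $M\ge M_0$. There are $c,C>0$, depending only on $\Phi$ and $M$, such that*

$$c\,\varepsilon^{1/k}\le1-\alpha(\varepsilon,M)\le C\,\varepsilon^{1/k},\qquad0<\varepsilon\le\tfrac12.$$

**Remark 3.2.** The right-hand inequality applies to every partition of unity subordinate to balls of a fixed radius. The left-hand inequality is attained with $\beta_j$ proportional to $\psi_j$, which in general is not a partition of unity.

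## 4. PROOFS

### 4.1. Proof of Theorem 3.1

We multiply all matrices by the phases of a weak constant magnetic field of strength $\theta$. This changes the sampling bound by $O(\sqrt\theta)$ and leaves the number of samples unchanged. However, it increases the dimension of the signal space per unit volume by about $\theta^k$.

The use of a twist to force small singular values goes back to Vafa and Witten [28]. Lemma 4.1 is an $\ell^p$ version of a familiar continuity argument for magnetic operators [8]. Lemma 4.2 is a form of the trace formulas of Středa [27] and Elliott [17]. We include proofs of both.

Fix $I=\{i_1<\dots<i_{2k}\}$ with $n_I\ne0$. With signs $\varsigma_l=\pm1$ to be chosen, put

$$\omega(x,y)=\sum_{l=1}^k\varsigma_l\,(x_{i_{2l-1}}y_{i_{2l}}-x_{i_{2l}}y_{i_{2l-1}}),\qquad T^\theta(x,y)=e^{i\pi\theta\omega(x,y)}\,T(x,y).$$

Note that $|\omega(x,y)|\le|x||y|$ and $(T^*)^\theta=(T^\theta)^*$. For auxiliary matrices on $\mathbb Z^2$, the form is always $x\wedge y=x_1y_2-x_2y_1$.

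**Lemma 4.1.** *Let $0<|\theta|\le1$, and let $T,U$ have finite norms $\|\cdot\|_{(1)}$.*

(i) $\|T^\theta U^\theta-(TU)^\theta\|_{(0)}\le\pi|\theta|\,\|T\|_{(1)}\|U\|_{(1)}$.

(ii) *If $\|Tv\|_p\ge A\|v\|_p$ for all $v\in\ell^p$, then $\|T^\theta v\|_p\ge\big(A-C_d|\theta|^{1/2}\|T\|_{(1)}\big)\|v\|_p$ for all $v\in\ell^p$.*

*Proof.* Part (i) follows from $\omega(x,y)+\omega(y,z)-\omega(x,z)=\omega(x-y,y-z)$.

For (ii), let $\rho=|\theta|^{-1/2}$. For $z\in\mathbb Z^d$ put $h_z(x)=(1-|x-z|/\rho)_+$, and let $g_z$ be multiplication by $h_z(x)e^{i\pi\theta\omega(z,x)}$. The $(x,y)$ entry of $Tg_z-g_zT^\theta$ is $T(x,y)$ times a number of modulus

$$\big|h_z(y)-h_z(x)e^{i\pi\theta\omega(z-x,\,x-y)}\big|\le|h_z(y)-h_z(x)|+\pi|\theta|\rho\,|x-y|\,h_z(x).$$

The first term on the right is at most $|x-y|/\rho$, and it vanishes unless $z$ lies in one of two balls of radius $\rho$. Also $h_0\ge1/2$ on the ball of radius $\rho/2$. So the $\ell^p$-norm in $z$ of the right side is at most $C_d|\theta|^{1/2}|x-y|\,\|h_0\|_p$.

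Now take the $\ell^p$-norm in $z$ of the inequality

$$A\|g_zv\|_p\le\|g_zT^\theta v\|_p+\|(Tg_z-g_zT^\theta)v\|_p.$$

Minkowski's inequality gives

$$A\|h_0\|_p\|v\|_p\le\|h_0\|_p\|T^\theta v\|_p+C_d|\theta|^{1/2}\|T\|_{(1)}\|h_0\|_p\|v\|_p.\qquad\square$$

Let $\mathcal A_\theta$ consist of the bounded operators on $\ell^2$ whose matrices have the form $e^{i\pi\theta\omega(x,y)}t(x-y)$. This class is closed under products, adjoints and weak limits, so it contains the spectral projections of its self-adjoint elements. The functional $\tau(T)=\operatorname{tr}T(0,0)$ is positive, and

$$\tau(TU)=\sum_y\operatorname{tr}\big(t(-y)u(y)\big)=\tau(UT).$$

Two projections in $\mathcal A_\theta$ at operator distance less than one are unitarily equivalent in $\mathcal A_\theta$. They therefore have the same trace.

Let $Q$ be any convolution projection with $\|Q\|_{(1)}<\infty$, and put $B=Q^\theta$. By Lemma 4.1(i), $\|B^2-B\|_{(0)}=O(\theta)$. For small $|\theta|$, the binomial series defines the projection

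$$Q_\theta=\tfrac12\mathbf 1+\big(B-\tfrac12\mathbf 1\big)\big(\mathbf 1+4(B^2-B)\big)^{-1/2}\in\mathcal A_\theta.$$

In the norm $\|\cdot\|_{(0)}$ we have

$$Q_\theta=B+O(\theta),\qquad Q_\theta=3B^2-2B^3+O(\theta^2).\tag{4.1}$$

**Lemma 4.2.** *The signs $\varsigma_l$ can be chosen so that $\tau(P_\theta)=m+|n_I|\theta^k+O(\theta^{k+1})$ as $\theta\to0$.*

*Proof.* *Step 1: reduction to $d=2k$.* The phases do not involve the coordinates outside $I$. Taking Fourier series in those coordinates therefore turns $P_\theta$ into a norm-continuous family of projections $P_\theta[\eta]$ in the algebra $\mathcal A_\theta$ of $\mathbb Z^I$, where $\eta\in\mathbb T^{d-2k}$. Their trace is constant in $\eta$, and its integral is $\tau(P_\theta)$. Furthermore $P_\theta[0]=(P[0])_\theta$, and the bundle of $P[0]$ is the restriction of $E$ to $\mathbb T^I$. By (T1) and the minimality of $k$, this restriction has class $m+n_Ib_I$. So we may assume that $d=2k$ and $[E]=m+n_Ib_I$.

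*Step 2: the germ of $\tau(Q_\theta)$ at $\theta=0$ depends only on the bundle of $Q$.* Take $P_1,P_2,u,u'$ as in Lemma 2.1, and put $a=P_{2,\theta}u^\theta P_{1,\theta}$ and $a'=P_{1,\theta}(u')^\theta P_{2,\theta}$. Lemma 4.1(i) and (4.1) give $a'a=P_{1,\theta}+O(\theta)$ and $aa'=P_{2,\theta}+O(\theta)$. For small $\theta$ there is thus $a''\in\mathcal A_\theta$ with $a''a=P_{1,\theta}$ and $aa''=P_{2,\theta}$, and the two traces agree. The germ is additive under direct sums, so it defines a group homomorphism on $K^0(\mathbb T^d)$.

*Step 3: products.* For convolution projections $Q_1,\dots,Q_k$ on $\mathbb Z^2$, the projections $(\bigotimes_l Q_l)_\theta$ and $\bigotimes_l(Q_l)_{\varsigma_l\theta}$ differ by $O(\theta)$. Hence they have the same trace for small $\theta$. Let $Q$ be an exponentially decaying projection on $\mathbb Z^2$ with bundle $L$. Expanding $b_I$ as a product of factors $[L]-1$, we obtain

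$$\tau(P_\theta)=m+n_I\prod_{l=1}^k\big(\tau(Q_{\varsigma_l\theta})-1\big).\tag{4.2}$$

*Step 4: the plane.* Write $Q(x,y)=q(x-y)$ and $B=Q^\theta$. Then $\tau(B^2)=1$, and

$$\tau(B^3)=\sum_{x+y+z=0}e^{i\pi\theta\,x\wedge y}\operatorname{tr}\big(q(x)q(y)q(z)\big)=1-\frac{i\theta}{4\pi}\int_{\mathbb T^2}\operatorname{tr}\big(\hat Q\,[\partial_1\hat Q,\partial_2\hat Q]\big)+O(\theta^2).$$

By the Chern–Weil formula, the integral equals $\pm2\pi i$. So (4.1) gives $\tau(Q_\theta)=1\pm\theta+O(\theta^2)$. Insert this in (4.2) and choose the signs. □

*Proof of Theorem 3.1.* Assign to $j\in J$ the site $\lfloor x_j\rfloor\in\mathbb Z^d$. The number of indices at a site is bounded in terms of $M$ and $d$. Thus $\ell^p(J)$ is identified, with equivalent norms, with the range of a diagonal matrix $\chi$ with entries $0$ and $1$.

Let $S=\chi SP$ be the matrix of the map $v\mapsto(\langle\mathcal Tv,\psi_j\rangle)_j$. If $a_n$ denotes the supremum in (3.1), then

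$$\|S(x,y)\|\le C\sum_{i,n}a_n\sup_{x-y+n+[0,2]^d}|\phi_i|.$$

Hence $\|S\|_{(1)}\le C(\Phi,M)$. In particular $A:=A_p(\Psi)\le C(\Phi,M)$.

By (2.1), the matrix $\binom{S}{\mathbf 1-P}$ is bounded below on $\ell^p$ by $c_1A$. By Lemma 4.1(ii) and (4.1), for small $\theta>0$ the matrix $\binom{S^\theta}{\mathbf 1-P_\theta}$ is bounded below on $\ell^p$ by $c_1A-C\sqrt\theta$. Take $\theta=c_2A^2$, where $c_2=c_2(\Phi,M)$ is so small that this bound is positive and Lemma 4.2 gives

$$\tau(P_\theta)\ge m+\tfrac12\theta^k.\tag{4.3}$$

By (W2), the matrix $Y=S^\theta P_\theta$ is bounded below on $P_\theta\ell^2$. Since $Y=\chi Y$, the operator $U=Y(Y^*Y+\mathbf 1-P_\theta)^{-1/2}$ satisfies $U^*U=P_\theta$ and $UU^*\le\chi$.

It remains to count dimensions. The operator-norm limits of band matrices form a $C^*$-algebra, so $U$ is such a limit. Given $\eta>0$, choose $U'$ of finite bandwidth $\rho$ with $\|U-U'\|\le\eta$. Let $\Lambda\subset\mathbb Z^d$ be a cube and let $\Lambda'$ be its $\rho$-neighborhood. Since $(\mathbf 1-1_{\Lambda'})U'1_\Lambda=0$, the Hilbert–Schmidt norms satisfy

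$$\tau(P_\theta)\,\#\Lambda=\|U1_\Lambda\|_{HS}^2\le\|1_{\Lambda'}U\|_{HS}^2+\eta^2r\,\#\Lambda\le\#\{j:\lfloor x_j\rfloor\in\Lambda'\}+\eta^2r\,\#\Lambda.$$

This holds for every cube. Letting the side length tend to infinity and then $\eta$ to zero gives $\tau(P_\theta)\le D^-(X)$. Together with (4.3), this proves (3.2). □

### 4.2. Proof of Theorem 3.2

We start from a planar model with excess density $O(N^{-1})$ and lower bound of order $N^{-1/2}$. We then combine $l$ copies of it in the way in which Dirac operators are combined on a product of surfaces. After unwanted terms have been cancelled, the excess density is $O(N^{-l})$, while the lower bound still has order $N^{-1/2}$. Finally, on a sublattice, we decompose $V^p(\Phi)$ into such models.

Matrices in this section may depend on an integer $N\ge2$, which we suppress. Constants and block sizes do not depend on $N$. A matrix is *uniform* if $\|T(x,y)\|\le Ce^{-\mu|x-y|}$ for some $C,\mu>0$ independent of $N$. Sums, products, adjoints and tensor products of uniform matrices are uniform. A *selector* is a diagonal matrix $\chi$ with entries $0$ and $1$ that is periodic, with a period that may depend on $N$. Its density $D(\chi)$ is the mean of $\operatorname{tr}\chi(x,x)$.

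For uniform projections $R,R'$, we write $R\cong R'$ if there are uniform matrices $u=R'uR$ and $u'=Ru'R'$ with $u'u=R$ and $uu'=R'$. We write $R\preceq R'$ if there is a uniform matrix $T=R'TR$ such that

$$\|Tv\|_p\ge cN^{-1/2}\|v\|_p\qquad\text{for all }N,\text{ all }p,\text{ and all }v\in R\ell^p.$$

Clearly $0\preceq R$ and $R\preceq R$. The relation $\preceq$ is preserved by direct sums, by replacing either side with an isomorphic one, and by tensoring both sides with a selector in additional variables. We do not use transitivity.

**The planar model.** Let $g(t)=2^{1/4}e^{-\pi t^2}$. For $z\in\mathbb R^2$ put $U_zf(t)=e^{2\pi iz_2t-i\pi z_1z_2}f(t-z_1)$ and $g_z=U_zg$. Then

$$U_zU_w=e^{-i\pi z\wedge w}U_{z+w},\qquad\langle g_w,g_z\rangle=e^{i\pi z\wedge w-\pi|z-w|^2/2}.\tag{4.4}$$

For $x\in\mathbb Z^2$ let $\sigma(x)=(-1)^{x_1x_2}$, so that $\sigma(x)\sigma(y)\sigma(x-y)=e^{i\pi x\wedge y}$. The Zak transform $Zf(\xi)=\sum_{l\in\mathbb Z}f(\xi_2-l)e^{-2\pi il\xi_1}$ is unitary from $L^2(\mathbb R)$ onto $L^2([0,1]^2)$. The function $Zf$ is periodic in $\xi_1$, and

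$$Zf(\xi_1,\xi_2+1)=e^{-2\pi i\xi_1}Zf(\xi),\qquad Z(\sigma(x)U_xf)(\xi)=e^{2\pi ix\cdot\xi}Zf(\xi).\tag{4.5}$$

The function $e^{\pi\xi_2^2}Zg(\xi)$ is a theta function of $\xi_1+i\xi_2$. Its zeros are simple and lie exactly at $(\frac12,\frac12)+\mathbb Z^2$; see [18, Chapter 8].

Let $\tilde g=g_{(1/2,0)}$. The vector $\mathbf z=(\overline{Zg},\overline{Z\tilde g})^T$ never vanishes. By (4.5), it spans a line bundle with clutching function $e^{2\pi i\xi_1}$, and hence with Chern number $\pm1$. We take this bundle as $L$. Let $Q$ be the exponentially decaying projection with symbol $\mathbf z\mathbf z^*/|\mathbf z|^2$.

The sequence $\big(\langle f,\sigma(x)U_xg\rangle,\langle f,\sigma(x)U_x\tilde g\rangle\big)_{x\in\mathbb Z^2}$ has the Fourier series $(Zf)\mathbf z$. Applying to it the convolution with the real analytic symbol $1/|\mathbf z|$, we obtain a unitary map $\mathcal J:L^2(\mathbb R)\to Q\ell^2$. For a standard unit vector $\delta$ at the site $x$,

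$$\mathcal J^*\delta=\sum_{z\in\frac12\mathbb Z^2}a_zg_z,\qquad|a_z|\le Ce^{-\mu|z-x|}.\tag{4.6}$$

Put $a=N/(N+1)$ and $\Gamma f=(\langle f,g_{an}\rangle)_{n\in\mathbb Z^2}$. By [11, Theorem 1.1], for $1/2<a<1$ the system $\{g_{an}\}$ is a frame with lower bound at least $c(1-a^2)$ and upper bound at most $C$. Thus

$$c/N\le\Gamma^*\Gamma\le C.\tag{4.7}$$

Assign to the index $n$ the site $\lfloor an\rfloor$. Each site receives between one and four indices. So the target of $\Gamma$ becomes the range of $R_1=\mathbf 1_1\oplus\chi$, where $\chi$ is a selector with

$$D(\chi)=a^{-2}-1\le3/N.\tag{4.8}$$

By (4.4) and (4.6), the matrix $S=\Gamma\mathcal J^*=R_1SQ$ is uniform. Define

$$R=Q\oplus R_1,\qquad H=\begin{pmatrix}0&S^*\\S&0\end{pmatrix},\qquad\Pi_\lambda=R\,1_{[-\lambda,\lambda]}(H).$$

The next lemma is needed only for $p\ne2$.

**Lemma 4.3.** *For all $\lambda>0$ and $x\in\mathbb Z^2$, we have $\operatorname{tr}\Pi_\lambda(x,x)\le C(\lambda^2+1/N)$.*

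*Proof.* We have $\Pi_\lambda=\mathcal J\Pi^0\mathcal J^*\oplus\Pi^1$, where $\Pi^0=1_{[0,\lambda^2]}(\Gamma^*\Gamma)$ and $\Pi^1=1_{[0,\lambda^2]}(\Gamma\Gamma^*)$.

We first treat $\Pi^1$, using the original indices $n\in\mathbb Z^2$. Put $\theta=a^2-1$, so that $|\theta|\le2/N$. By (4.4), the matrix $\Delta=\sigma\Gamma\Gamma^*\sigma$ lies in $\mathcal A_\theta$, with

$$\Delta(n,n')=e^{i\pi\theta\,n\wedge n'}\sigma(n-n')\,e^{-\pi a^2|n-n'|^2/2}.$$

Let $\Delta_0$ be the convolution obtained by putting $a=1$ and $\theta=0$ in this formula. Its symbol is $|Zg|^2$. Let $Y$ be the convolution with symbol $\frac14(2+\cos2\pi\xi_1+\cos2\pi\xi_2)$. Since the zero of $Zg$ is simple, $\Delta_0-cY$ is positive semidefinite for some $c>0$.

By (4.4), the kernel $e^{i\pi\theta\,n\wedge n'-\pi|\theta||n-n'|^2/2}$ is also positive semidefinite. By Schur's product theorem, so is its entrywise product with $\Delta_0-cY$. That product differs from $\Delta-cY^\theta$ by $O(\theta)$ in the norm $\|\cdot\|_{(0)}$. Hence $cY^\theta\le\Delta+C/N$. For $\Pi=\sigma\Pi^1\sigma=1_{[0,\lambda^2]}(\Delta)\in\mathcal A_\theta$, this gives

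$$\Pi Y^\theta\Pi\le\kappa\,\Pi,\qquad\kappa=C(\lambda^2+1/N).$$

The matrix $W=\mathbf 1-Y^\theta$ satisfies $0\le W\le\mathbf 1$, and therefore $W^j\ge\mathbf 1-jY^\theta$ for $j\ge1$. The moduli of its entries are the transition probabilities of the lazy simple random walk on $\mathbb Z^2$. Hence $\tau(W^j)\le C/j$. If $\kappa\le1/2$, take $j=\lfloor1/(2\kappa)\rfloor$ to get

$$\tfrac12\tau(\Pi)\le\tau(\Pi W^j\Pi)=\tau(W^{j/2}\Pi W^{j/2})\le\tau(W^j)\le C\kappa.$$

If $\kappa>1/2$, then $\tau(\Pi)\le1<2\kappa$. In both cases the diagonal entries of $\Pi^1$, which all equal $\tau(\Pi)$, are at most $C\kappa$.

For $\Pi^0$, let $\varphi(t)=t^{-1/2}1_{(0,\lambda^2]}(t)$ and $h=\varphi(\Gamma^*\Gamma)g$. Since $g=\Gamma^*\delta_0$, we have $\|h\|^2\le\Pi^1(0,0)\le C\kappa$. The frame operator $\Gamma^*\Gamma$ commutes with every $U_{an}$. So for all $z\in\mathbb R^2$,

$$\|\Pi^0g_z\|^2=\|\Gamma\varphi(\Gamma^*\Gamma)g_z\|^2=\sum_n|\langle g_z,U_{an}h\rangle|^2=\|\Gamma U_{-z}h\|^2\le C\kappa.$$

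By (4.6), it follows that $\|\Pi^0\mathcal J^*\delta\|^2\le C\kappa$. □

Taking the complex conjugates of all entries of $Q$ and $S$ gives a second model, with the same $R_1$ and the same estimates. Its projection has the symbol $\overline{\hat Q(-\xi)}$. So its Chern number is opposite to that of $L$, and its class is $1-b$.

**Products of planar models.** In each of the $l$ planes of $\mathbb Z^{2l}=(\mathbb Z^2)^l$, choose one of the two models. We use the same letters for both. The projection $R^{\otimes l}$ is the direct sum of $2^l$ tensor products of factors $Q$ and $R_1$. Let $R^{\rm odd}$ be the sum of those with an odd number of factors $Q$, and let $R^{\rm ev}$ be the sum of the others.

**Lemma 4.4.** $R^{\rm odd}\preceq R^{\rm ev}$.

*Proof.* Put $\gamma=(-Q)\oplus R_1$ and

$$H_l=\sum_{i=1}^l\gamma^{\otimes(i-1)}\otimes H\otimes R^{\otimes(l-i)}.$$

This matrix is uniform and self-adjoint, and $H_lR^{\rm odd}=R^{\rm ev}H_l$. Since $\gamma H=-H\gamma$, the summands anticommute, and

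$$H_l^2=\sum_{i=1}^lR^{\otimes(i-1)}\otimes H^2\otimes R^{\otimes(l-i)}.\tag{4.9}$$

The terms in (4.9) are positive, commute with each other, and preserve each of the $2^l$ summands. Every summand of $R^{\rm odd}$ contains a factor $Q$. So (4.7) gives $H_l^2\ge c/N$ on $R^{\rm odd}\ell^2$, which is the required bound for $p=2$.

For the other values of $p$ we construct a left inverse, using the finite propagation method for spectral multipliers [13, 16]. Take a real function $\zeta\in C_c^\infty(\mathbb R)$, supported in $\frac12\le|u|\le2$, with $\sum_{i\in\mathbb Z}\zeta(2^{-i}u)=1$ for $u\ne0$. Put $F(u)=\zeta(u)/u$ and

$$\Theta=\sum_\lambda\lambda^{-1}F(H_l/\lambda),$$

where $\lambda$ runs over the powers of two in $[c'N^{-1/2},C']$. If $c'$ is small and $C'$ is large, the $\ell^2$ bound implies the matrix identity $\Theta H_lR^{\rm odd}=R^{\rm odd}$. We claim that for these $\lambda$, and every standard unit vector $\delta$,

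$$\|F(H_l/\lambda)\delta\|_1\le C.\tag{4.10}$$

Given (4.10), $\Theta$ has norm at most $C\sqrt N$ on $\ell^1$. By self-adjointness and Schur's test, the same holds on every $\ell^p$. The lemma then follows with $T=H_lR^{\rm odd}$.

To prove (4.10), let $y$ be the site of $\delta$ and put $v=R^{\otimes l}\delta$. Since $F(0)=0$, we may replace $\delta$ by $v$. By (4.9), $R^{\otimes l}1_{[-\lambda',\lambda']}(H_l)\le\Pi_{\lambda'}^{\otimes l}$. So Lemma 4.3 gives

$$\|1_{[-\lambda',\lambda']}(H_l)v\|_2\le C(\lambda')^l\qquad\text{for }\lambda'\ge c'N^{-1/2}.\tag{4.11}$$

A smooth dyadic decomposition of the Fourier transform of $F$ gives $F=\sum_{j\ge0}F_j$, where $F_j(u)=\int_{|t|\le2^{j+1}}\varphi_j(t)e^{itu}dt$ and

$$\|\varphi_j\|_{L^1}+\sup_u\,(1+|u|)^{l+1}|F_j(u)|\le C2^{-(l+1)j}.$$

Put $v_j=F_j(H_l/\lambda)v$. Applying (4.11) with $\lambda'=2^i\lambda$, $i\ge0$, we find

$$\|v_j\|_2\le C2^{-(l+1)j}\sum_{i\ge0}2^{-(l+1)i}(2^i\lambda)^l\le C2^{-(l+1)j}\lambda^l.\tag{4.12}$$

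For $w(n)=e^{\mu|n|}$ with $\mu$ small, both $\|H_l\|_w$ and $\|R^{\otimes l}\|_w$ are at most a constant $C_1$. Then $\|e^{itH_l/\lambda}\|_w\le e^{C_1|t|/\lambda}$, and so

$$\sum_xe^{\mu|x-y|}|v_j(x)|\le C2^{-(l+1)j}e^{C_12^{j+1}/\lambda}.$$

Hence the $\ell^1$-norm of $v_j$ outside the ball $|x-y|\le C_12^{j+1}/(\mu\lambda)$ is at most $C2^{-(l+1)j}$. The ball contains at most $C(2^j/\lambda)^{2l}$ sites. By the Cauchy–Schwarz inequality and (4.12), the $\ell^1$-norm of $v_j$ inside it is at most $C2^{-j}$. Summing over $j$ proves (4.10). □

The target $R^{\rm ev}$ is not yet a space of samples, because it contains factors $Q$ when $l\ge2$. The next lemma removes them.

**Lemma 4.5.** *There is an integer $m_0$ with the following property. For each nonempty $I\subset\{1,\dots,d\}$ of even size and each sign, there are an exponentially decaying convolution projection $P_I^\pm$ of class $m_0\pm b_I$, independent of $N$, and a selector $\chi_I$ such that*

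$$P_I^\pm\preceq\mathbf 1_{m_0}\oplus\chi_I,\qquad D(\chi_I)\le CN^{-|I|/2}.$$

*Proof.* By tensoring with the identity in the other variables, we may assume that $d=|I|=2l$. By adding identities to both sides, we may let $m_0$ depend on $I$ and on the sign.

Let $\mathcal K_l$ be the Grothendieck group of the uniform projections on $\mathbb Z^{2l}$, taken up to $\cong$, under direct sum. The tensor product induces bilinear maps $\mathcal K_l\times\mathcal K_{l'}\to\mathcal K_{l+l'}$. By Lemma 2.1 there are homomorphisms $K^0(\mathbb T^{2l})\to\mathcal K_l$, compatible with these products. We keep the letter $b$ for the image of $b$, and we put $\mathbf e=[\chi]\in\mathcal K_1$, with $\chi$ as in (4.8).

The set

$$\mathcal C_l=\{[Y']-[Y]:Y\preceq Y'\}\subset\mathcal K_l$$

is closed under addition and under permutations of the planes. Also $\mathcal C_l\otimes\mathbf e\subset\mathcal C_{l+1}$. In the two planar models, $[R_1]-[Q]$ equals $\mathbf e-b$ and $\mathbf e+b$, respectively. Since $[R^{\rm ev}]-[R^{\rm odd}]$ is the tensor product of these differences, Lemma 4.4 gives

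$$(\mathbf e\pm b)\otimes\dots\otimes(\mathbf e\pm b)\in\mathcal C_l\qquad\text{for every choice of signs.}\tag{4.13}$$

We claim that there is a positive integer $\kappa_l$ such that, for both signs,

$$\kappa_l\,\mathbf e^{\otimes l}\pm b^{\otimes l}\in\mathcal C_l.\tag{4.14}$$

For $l=1$ this is (4.13). For $l>1$, expand $(\mathbf e\pm b)\otimes(\mathbf e+b)^{\otimes(l-1)}\in\mathcal C_l$. Besides $\mathbf e^{\otimes l}\pm b^{\otimes l}$, there are mixed terms with $i$ factors $b$ and $l-i$ factors $\mathbf e$, where $0<i<l$. By induction, $\kappa_i\mathbf e^{\otimes l}$ minus such a term belongs to $\mathcal C_l$. Adding these elements cancels all mixed terms and proves (4.14).

Choose an exponentially decaying convolution projection $P'$ of class $m'\pm b^{\otimes l}$, for some integer $m'$. Let $\chi_I$ be the direct sum of $\kappa_l$ copies of $\chi^{\otimes l}$, so that $D(\chi_I)\le\kappa_l(3/N)^l$. By (4.14), there are $Y\preceq Y'$ with

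$$[\mathbf 1_{m'}\oplus\chi_I]-[P']=[Y']-[Y].$$

This means that $P'\oplus Y'\oplus Y''\cong\mathbf 1_{m'}\oplus\chi_I\oplus Y\oplus Y''$ for some uniform projection $Y''$. With $\tilde Y=Y\oplus Y''$, it follows that

$$P'\oplus\tilde Y\preceq\mathbf 1_{m'}\oplus\chi_I\oplus\tilde Y.$$

Let $n$ be the block size of $\tilde Y$. Add $\mathbf 1_n-\tilde Y$ as a direct summand on both sides, and use $\tilde Y\oplus(\mathbf 1_n-\tilde Y)\cong\mathbf 1_n$. This gives $P'\oplus\mathbf 1_n\preceq\mathbf 1_{m'+n}\oplus\chi_I$, and we take $P_I^\pm=P'\oplus\mathbf 1_n$. □

*Proof of Theorem 3.2.* *Step 1: passing to a sublattice.* Group the sites of $\mathbb Z^d$ into cubes of side $s$. Then $P$ becomes a convolution projection $P^{(s)}$ with blocks of size $rs^d$. Let $E_s$ be its bundle.

A sequence that is quasi-periodic under $s\mathbb Z^d$ is uniquely a sum of $s^d$ plane waves, with frequencies $\xi+\nu/s$, $\nu\in\{0,\dots,s-1\}^d$. So the pullback of $E_s$ under $\xi\mapsto s\xi$ is isomorphic to the direct sum of $s^d$ translates of $E$, and it has class $s^d[E]$. By (T1), this pullback multiplies $b_I$ by $s^{|I|}$. Therefore

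$$[E_s]=ms^d+\sum_Is^{d-|I|}n_Ib_I.$$

Fix $s$ so large that $ms^d\ge d/2$ and $n_0:=ms^d-m_0\sum_Is^{d-|I|}|n_I|\ge1$. Let $P'$ be the direct sum of $\mathbf 1_{n_0}$ and, for each $I$ with $n_I\ne0$, of $s^{d-|I|}|n_I|$ copies of $P_I^{\operatorname{sgn}n_I}$. By (T2), the bundle of $P'$ is isomorphic to $E_s$.

If $k<\infty$, only sets with $|I|\ge2k$ occur. So Lemma 4.5 gives

$$P'\preceq\mathbf 1_{ms^d}\oplus\chi',\qquad D(\chi')\le C_2N^{-k},\tag{4.15}$$

by means of a matrix of the form $T=\mathbf 1_{n_0}\oplus T'$. If $k=\infty$, then $P'=\mathbf 1_{ms^d}$, and we take $T=\mathbf 1$ and $\chi'=0$.

*Step 2: a fixed family of averages.* Apply Lemma 2.1 to $P^{(s)}$ and $P'$. The resulting finitely supported convolution $t$, applied to the regrouped sequence $\mathcal T^*f$, gives a map

$$\mathcal Ef=\big(\langle f,\eta_i(\cdot-sx)\rangle\big)_{i,\ x\in\mathbb Z^d}$$

with finitely many continuous functions $\eta_i\in W(L^1)$. By (2.1), $P'\mathcal E:V^p(\Phi)\to P'\ell^p$ is an isomorphism, uniformly in $p$.

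The norm of a map of this form from $L^p$ to $\ell^p$ is at most $C\sum_i\|\eta_i\|_{W(L^1)}$. So the isomorphism property survives small perturbations of the $\eta_i$ in $W(L^1)$. We may therefore assume that $\eta_i\in C_c^\infty$ and $\int\eta_1\ne0$. Since $P'$ acts as the identity on the first coordinate, we may rescale $\eta_1$ so that $\int\eta_1=1$. None of these choices depends on $N$.

*Step 3: the scheme.* By (4.15), $\|T\mathcal Ef\|_p\ge cN^{-1/2}\|f\|_{L^p}$ on $V^p(\Phi)$. Delete the entries of $T$ with $|x-y|>C_3\log N$. Since $T$ is uniform, for large $C_3$ the inequality persists with $c/2$ in place of $c$.

Let $J$ be the set of coordinates $j=(x,i)$ selected by $\mathbf 1_{ms^d}\oplus\chi'$. Then $(T\mathcal Ef)_j=\langle f,\tilde\psi_j\rangle$, where

$$\tilde\psi_{(x,i)}=\sum_{y,i'}\overline{T(x,y)_{ii'}}\ \eta_{i'}(\cdot-sy),\qquad\text{and in particular}\qquad\tilde\psi_{(x,1)}=\eta_1(\cdot-sx).$$

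Choose distinct points $z_i\in[0,s)^d$, independent of $N$, and define

$$x_{(x,i)}=sx+z_i,\qquad\psi_{(x,i)}=\tilde\psi_{(x,i)}+\Big(1-\int\tilde\psi_{(x,i)}\Big)\eta_1(\cdot-sx).$$

At each site, this correction adds bounded multiples of the first sample to the other samples. It is invertible with uniform bounds, so $A_p(\Psi)\ge cN^{-1/2}$.

The functions $\psi_j$ are smooth and have integral one. They satisfy $|\psi_j(x)|\le Ce^{-\mu|x-x_j|}$ and are supported within distance $C\log N$ of $x_j$. In particular, the scheme is $M_0$-local with $M_0$ independent of $N$. If $k<\infty$, the set $X$ is periodic with density at most $m+C_2N^{-k}$. The choice $N=\max\{2,\lceil(C_2/\varepsilon)^{1/k}\rceil\}$ proves (i).

If $k=\infty$, nothing depends on $N$, and the density is $m$. The sampling map is the isomorphism $\mathcal E$ followed by the invertible correction. This proves (ii). □

### 4.3. Proof of Theorem 3.3

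*Proof.* Let $S_\Psi$ be the sampling map. If $\|S_\Psi f\|_p\le1$, then the zero data are compatible with both $f$ and $-f$. So every method makes an error of at least $\|f\|_{L^p}$ on one of them. Conversely, a method that returns any $f'\in V^p(\Phi)$ compatible with the data has $\|S_\Psi(f-f')\|_p\le2$. Hence

$$A_p(\Psi)^{-1}\le\mathcal N_p(\Psi)\le2A_p(\Psi)^{-1}.$$

For $k<\infty$, the two estimates follow from Theorems 3.1 and 3.2(i). Theorem 3.1 also gives $A_p(\Psi)=0$ whenever $D^-(X)\le m$, so that $\mathcal N_p(0,M)=\infty$.

For $k=\infty$, use Theorem 3.2(ii) and the bound $A_p(\Psi)\le C(\Phi,M)$. This bound was obtained at the start of the proof of Theorem 3.1 without using $k<\infty$. □

### 4.4. Proof of Theorem 3.4

*Proof.* The upper bound is trivial for $k=\infty$. Let $k<\infty$ and suppose that $\alpha<1$. For $f\in V^2(\Phi)$,

$$(1-\alpha)\|f\|_{L^2}^2\le\operatorname{Re}\sum_j\langle f,\psi_j\rangle\overline{\langle f,\beta_j\rangle}\le\frac14\sum_j|\langle f,\psi_j+\beta_j\rangle|^2.$$

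Thus the $2M$-local scheme $(x_j,\psi_j+\beta_j)$ has $A_2\ge2\sqrt{1-\alpha}$. Theorem 3.1 gives $\varepsilon\ge c(1-\alpha)^k$.

For the lower bound, take the scheme of Theorem 3.2. Put $\beta_j=\lambda\psi_j$, where $\lambda=\min\{1,\|S_\Psi\|^{-2}\}\ge c$ and the norm is taken on $V^2(\Phi)$. Then $\mathrm P_V\mathrm A_X=\lambda S_\Psi^*S_\Psi$ is self-adjoint, with spectrum in $[\lambda A_2(\Psi)^2,1]$. Hence $1-\alpha\ge c\,\varepsilon^{1/k}$. □
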